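# Relaxed Weight Alignment Blurs Every Other Layer and Fails Below Correlation $n^{-3/8}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep-Align learns to align neural networks partly by minimizing the squared distance between their weights. During training, this distance is evaluated at doubly stochastic matrices instead of permutations. We ask what the relaxed loss is minimized by, and answer for Gaussian networks of width $n$ and even depth. For independent or weakly correlated networks, every minimizer alternates: even layers are almost permutations, and odd layers spread each neuron over many partners. We then determine when rounding a minimizer recovers a planted alignment. The critical correlation is $n^{-3/8}$. Above it, almost every neuron is matched correctly. Below it, a constant fraction is not. In contrast, one greedy pass over the layers is exact at every correlation $n^{-1/2+\delta}$. The loss can therefore be the obstacle even when the architecture and the optimizer are perfect. Adding back one variance term restores the exponent $1/2$.

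## 1. Introduction

Merging two networks usually requires permuting the neurons of one to match the other. Navon et al. (2024) proposed to learn these permutations with an equivariant network, Deep-Align. Its output is a sequence $P$ of doubly stochastic matrices, which is rounded to permutations at inference. One of its unsupervised losses is

$$\ell(P)=\|v-P_\#v'\|^2,\tag{1}$$

where $P_\#v'$ applies the matrices to the weights $v'$ as if they were permutations.

On permutations, (1) is the weight alignment objective. On other matrices it is a nonconvex relaxation of that objective. An arbitrarily expressive aligner trained on (1) would learn the minimizer of this relaxation. Navon et al. report that including the loss can worsen their results, which gives a further reason to ask: *what does (1) teach, and does its minimizer round to the right alignment?*

We answer both questions for correlated Gaussian networks. The loss treats all hidden layers alike, but its minimizers do not. Half of the layers become nearly hard, and the other half become diffuse (Theorem 3.2). The hard layers are then chosen by a lower-order competition between signal and noise. We locate the outcome of this competition from both sides, which gives the exponent $3/8$ (Theorem 4.1). For correlations between $n^{-1/2+\delta}$ and $n^{-3/8-\delta}$, alignment is easy, yet the global optimum of the training loss is wrong.

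### 1.1 Previous work

Ainsworth et al. (2023) introduced weight matching by layerwise linear assignment. Peña et al. (2023) introduced the relaxation (1), optimized it separately for each pair of networks, and evaluated it empirically.

The closest theory concerns graph alignment. Lyzinski et al. (2016) showed that relaxations which agree on permutations can behave differently: in their model an indefinite relaxation is exact and the convex one is not. Varma et al. (2025) and Massoulié et al. (2026) study the convex loss $\|AX-XB\|^2$ on Gaussian matrices. They locate, near noise level $n^{-1/2}$, the point at which its minimizer leaves the planted permutation, and leave open what rounding achieves beyond that point.

Those results do not apply to (1), which is quartic and couples different matrices across layers. To our knowledge, neither the structure of its minimizers nor a recovery threshold was known. Our negative result concerns the alignment *after* rounding. Appendix A credits the techniques we use.

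## 2. Preliminaries

**Weight spaces.** We consider MLPs $v=[W_m,b_m]_{m\in[M]}$ whose input, hidden and output dimensions all equal $n$. The depth $M\ge4$ is fixed and even, so the smallest case has three hidden layers. For $P=(P_1,\dots,P_{M-1})$, set $P_0=P_M=I$ and

$$P_\#v=[P_mW_mP_{m-1}^T,\;P_mb_m]_{m\in[M]}.$$

The alignment map $\mathcal G(v,v')$ minimizes (1) over permutations.

**Minimizers and rounding.** A *minimizer* is a sequence of doubly stochastic matrices whose loss is within $n$ of the minimum over all such sequences. This tolerance admits strictly positive matrices, as produced by Sinkhorn normalization. A *rounding* of $P$ is a sequence of permutation matrices $\Pi_m$ maximizing $\langle P_m,\Pi_m\rangle$. This is the inference step of Deep-Align.

**Correlated networks.** Let $U_m,\xi_m$ be independent $n\times n$ matrices with independent standard Gaussian entries. For $\rho=\rho(n)\in[0,1]$, the weight matrices of $v'$ and $v$ are

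$$W'_m=U_m,\qquad W_m=\rho U_m+\sqrt{1-\rho^2}\,\xi_m .$$

The biases are arbitrary vectors of norm $O(\sqrt n)$. A common rescaling, such as variance $1/n$, leaves the optimal matrices unchanged. By equivariance we take the planted alignment to be the identity. Neuron $i$ of layer $m$ is *misaligned* if $(\Pi_m)_{ii}=0$.

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $L=\log n$. The symbol $\tilde O$ hides fixed powers of $L$, and "w.h.p." means with probability tending to one. A doubly stochastic $Q$ satisfies $1\le\|Q\|^2\le n$, with $\|Q\|^2=n$ exactly for permutations.

For a standard Gaussian $\gamma$, let $\psi(t)=\mathbb E(\gamma-t)_+^2$. Define $\sigma,\theta,F$ by

$$\sigma=\sqrt{2n},\qquad \mathbb E(\gamma-\theta)_+=\sigma/n,\qquad F=2\sigma n\theta+n^2\psi(\theta).$$

Then $\theta=(1+o(1))\sqrt L$ and $F=(2\sqrt2+o(1))\,n^{3/2}\sqrt L$.

## 3. The relaxed loss and its minimizers

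**A reward for uncertainty.** Draw independent random permutations $g_m$ with $\mathbb Eg_m=P_m$. No weight matrix involves the same layer twice, so $\mathbb E\,g_\#v'=P_\#v'$. The bias–variance decomposition gives the following identity.

**Proposition 3.1.** *For all $v,v'$ and all doubly stochastic $P$,*
$$\ell(P)=\mathbb E\|v-g_\#v'\|^2-\mathbb E\|g_\#v'-P_\#v'\|^2 .$$

The first term is the expected true objective. The second rewards an undecided aligner, and our first result describes how a minimizer collects this reward.

**Theorem 3.2 (minimizers alternate).** *Let $\rho\le n^{-1/5}$. W.h.p., every minimizer $P$ and every rounding $\Pi$ of it satisfy:*

1. *for even $m$, $\ \frac1n\|P_m-\Pi_m\|^2=\tilde O(n^{-1/4}+\rho)$;*
2. *for odd $m$, $\ \frac1n\|P_m\|^2=\tilde O(n^{-1/2}+\rho^2)$;*
3. *$\ell(P)=\|v\|^2-M\rho^2n^2-\frac M2F\pm\tilde O(n^{5/4}+\rho n^{3/2})$.*

For independent networks, a typical row of an odd layer is thus spread over at least about $\sqrt n$ entries.

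Informally, a weight matrix between two hard layers pays a penalty of order $n^2$, while a matrix between two diffuse layers fits almost nothing. The best arrangement places each diffuse layer between two hard ones. The fixed input and output layers select the parity.

**The hard layers are barely constrained.** The loss requires the even layers to be permutations, but says little about which ones.

**Proposition 3.3 (flatness).** *Let $\rho=0$. W.h.p., every choice of permutations for the even layers can be completed by doubly stochastic odd layers to a sequence with loss at most $\min\ell+\tilde O(n^{5/4})$.*

Thus the gain $\frac M2F$, of order $n^{3/2}\sqrt L$, is available up to a lower-order error whatever the even layers are.

## 4. Theoretical analysis of recovery

**Exactness under noise.** The flatness above determines how much signal is needed.

**Theorem 4.1 (the threshold is $n^{-3/8}$).** *Fix $\delta>0$.*

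1. *If $\rho\ge n^{-3/8+\delta}$, then w.h.p. every rounding of every minimizer misaligns $o(n)$ neurons.*
2. *There is $\varepsilon=\varepsilon(\delta)>0$ such that, if $\rho\le n^{-3/8-\delta}$, then w.h.p. every rounding of every minimizer misaligns at least $\varepsilon n$ neurons of the second hidden layer.*

Here is the intuition for the exponent. The planted choice of hard layers gains order $\rho^2n^2$. Blurring shrinks $P_\#v'$ to norm about $n^{3/4}$, so each competing choice sees noise of that size. The best of $e^{\Theta(nL)}$ competitors gains about $n^{5/4}$. The two gains balance at $\rho=n^{-3/8}$.

For part 2, we must prove that some competitor really achieves such a gain. We do so by relabeling a few neurons adaptively, which leaves the optimal value unchanged. If a minimizer were close to the planted alignment, this relabeling would improve that value by more than its fluctuations allow.

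**Relation to weight matching.** Two elementary baselines show that the failure comes from the loss. *Greedy matching* chooses $\Pi_1,\Pi_2,\dots$ in order, with $\Pi_m$ maximizing $\langle W_m,\Pi_mW'_m\Pi_{m-1}^T\rangle$. The *corrected loss* is the first term of Proposition 3.1,

$$\bar\ell(P)=\|v\|^2+\|v'\|^2-2\langle v,P_\#v'\rangle .$$

It is the analogue of the indefinite relaxation of Lyzinski et al. (2016).

**Proposition 4.2.** *Fix $\delta>0$ and let $\rho\ge n^{-1/2+\delta}$. W.h.p., greedy matching returns the planted alignment exactly. Moreover, $\mathcal G(v,v')$ and every rounding of every minimizer of $\bar\ell$ misalign $o(n)$ neurons.*

For $n^{-1/2+\delta}\le\rho\le n^{-3/8-\delta}$, an aligner that minimizes (1) perfectly therefore disagrees with $\mathcal G$ on a constant fraction of a layer.

## 5. Conclusion

**Limitations.** Our results are asymptotic and concern Gaussian networks with equal widths and even depth. They describe minimizers of (1) alone, and do not cover training dynamics or combinations with other losses. We ran no experiments, and we do not claim that this mechanism explains the ablation of Navon et al. Below the threshold we prove that a constant fraction of neurons is misaligned. Whether almost all neurons of that layer are misaligned remains open.

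**Summary.** Evaluating the squared alignment loss on doubly stochastic matrices changes its solution. Minimizers blur every other layer, and recovery requires correlation $n^{-3/8+o(1)}$. Replacing the squared distance by an inner product costs no additional computation and succeeds at correlation $n^{-1/2+\delta}$.

## Impact Statement

This work is theoretical, and we see no specific societal risk arising from it.

## References

- S. Ainsworth, J. Hayase, S. Srinivasa. Git Re-Basin: Merging models modulo permutation symmetries. ICLR, 2023.
- M. Blondel, V. Seguy, A. Rolet. Smooth and sparse optimal transport. AISTATS, 2018.
- S. Chatterjee. A general method for lower bounds on fluctuations of random variables. Ann. Probab., 2019.
- L. Ganassali. Sharp threshold for alignment of graph databases with Gaussian weights. arXiv:2010.16295, 2020.
- V. Lyzinski, D. Fishkind, M. Fiori, J. Vogelstein, C. Priebe, G. Sapiro. Graph matching: Relax at your own risk. IEEE TPAMI, 2016.
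- L. Massoulié, S. M. Varma, L. Vassaux, I. Waldspurger. Phase transition in convex relaxations for graph alignment. arXiv:2606.15581, 2026.
- A. Navon, A. Shamsian, E. Fetaya, G. Chechik, N. Dym, H. Maron. Equivariant deep weight space alignment. ICML, 2024.
- F. A. Guerrero Peña, H. R. Medeiros, T. Dubail, M. Aminbeidokhti, E. Granger, M. Pedersoli. Re-basin via implicit Sinkhorn differentiation. CVPR, 2023.
- G. Schechtman. Two observations regarding embedding subsets of Euclidean spaces in normed spaces. Adv. Math., 2006.
- S. M. Varma, I. Waldspurger, L. Massoulié. Graph alignment via Birkhoff relaxation. arXiv:2503.05323, 2025.
- R. Vershynin. *High-Dimensional Probability*, first edition. Cambridge University Press, 2018.
- Y. Wu, J. Xu, S. H. Yu. Settling the sharp reconstruction thresholds of random graph matching. IEEE Trans. Inf. Theory, 2022.

## A. More previous work

**Statistical thresholds.** For Gaussian graph alignment, the information-theoretic threshold is $\rho^2\sim4\log n/n$ (Ganassali, 2020; Wu et al., 2022). Proposition 4.2 is a routine estimate at this scale, included for comparison.

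**Techniques.** Replacing a point of a convex hull by an average of sampled extreme points is Maurey's empirical method. The thresholded matrices in Lemma B.3 have the familiar form of quadratically regularized transport plans (Blondel et al., 2018). Comparing a random optimum with a perturbed copy of nearly the same law is a known device (Chatterjee, 2019). In Appendix C, neuron symmetry makes the two laws exactly equal.

## B. Proofs for Section 3

**Tools.** We use three standard results, all found in Vershynin (2018). Here $\gamma$ is a standard Gaussian vector.

- *Concentration.* A $\lambda$-Lipschitz function of $\gamma$ is within $O(\lambda\sqrt u)$ of its mean with probability at least $1-2e^{-u}$.
- *Hanson–Wright.* $|\gamma^TN\gamma-\operatorname{tr}N|=O(\|N\|\sqrt u+\|N\|_{op}u)$ with probability at least $1-2e^{-u}$.
- *Deviation inequality* (Theorem 11.1.5 there, after Schechtman, 2006). If $U$ is a standard Gaussian matrix and $f\le\|\cdot\|$ is a seminorm, then $\mathbb E\sup_{x\in S}|f(Ux)-\mathbb Ef(Ux)|=O(\mathbb E\sup_{x\in S}|\langle\gamma,x\rangle|)$.

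Our union bounds range over $e^{O(nL)}$ events, so we take $u$ to be a large multiple of $nL$.

We also use $\psi(t)\le e^{-t^2/2}$ for $t\ge0$, and $n^2\psi(\theta)\le2\sigma n/\theta$. To see the latter, let $\varphi$ be the Gaussian density and integrate by parts:
$$\theta\psi(\theta)\le\int_0^\infty x^2(\theta+x)\varphi(\theta+x)\,dx=2\,\mathbb E(\gamma-\theta)_+.$$

Let $\mathcal D$ be the set of matrices whose rows and columns have $\ell_1$ norm at most one. It is the convex hull of the signed permutation matrices. It is closed under products, and its elements have operator norm at most one.

The symbol $\mathcal E$ denotes a quantity of size $\tilde O(n^{5/4}+\rho n^{3/2})$, which may change between occurrences.

### B.1 Uniform estimates

**Lemma B.1.** *W.h.p., $\|U_m\|_{op}\le3\sqrt n$ for all $m$, and for all $A,B\in\mathcal D$:*

*(a) $\langle\xi_m,AU_mB^T\rangle$ and $\langle U_m,AU_mB^T\rangle-\operatorname{tr}A\operatorname{tr}B$ are $\tilde O(n^{3/2})$ in absolute value;*

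*(b) $\big|\|AU_mB^T\|^2-\|A\|^2\|B\|^2\big|=\tilde O\big(n+n\min(\|A\|,\|B\|)\big)$.*

*Proof.* The operator norm bound is standard. We drop the index $m$.

(a) By bilinearity it suffices to treat signed permutations. Given $U$, the first expression is Gaussian with standard deviation $\|U\|\le3n$. The second is a centered quadratic form whose matrix has Frobenius norm $n$ and operator norm one. Apply Hanson–Wright and a union bound.

(b) Let $C=(\pi\pm\pi')/2$ for signed permutations $\pi,\pi'$, and set
$$X_C=\sup_{B\in\mathcal D}\big|\|CUB^T\|-\|C\|\|B\|\big|\le\sqrt n\sup_{\|b\|_1\le1}\big|\|CUb\|-\|C\|\|b\|\big|.$$
The inequality follows by treating the rows of $B$ separately. The Gaussian Poincaré inequality gives $0\le\|C\|-\mathbb E\|C\gamma\|\le1$. The deviation inequality therefore gives $\mathbb EX_C=O(\sqrt{nL})$.

Since $X_C$ is $1$-Lipschitz in $U$, w.h.p. $X_C=O(\sqrt{nL})$ for all such $C$. Hence
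$$\|CUB^T\|^2=\|C\|^2\|B\|^2\pm\tilde O(n+n\|B\|).$$
Subtracting the two choices of sign yields
$$\langle\pi UB^T,\pi'UB^T\rangle=\langle\pi,\pi'\rangle\|B\|^2\pm\tilde O(n+n\|B\|).$$
Average over independent $\pi,\pi'$ with mean $A$. Transposing gives the same bound with $\|A\|$ in the error term. ∎

For a hidden layer $m$, define the score matrix
$$Z_m(Q,Q')=\xi_mQU_m^T+\xi_{m+1}^TQ'U_{m+1}.$$
It satisfies $\langle S,Z_m(Q,Q')\rangle=\langle\xi_m,SU_mQ^T\rangle+\langle\xi_{m+1},Q'U_{m+1}S^T\rangle$.

**Lemma B.2.** *Fix an integer $k\ge1$. W.h.p., the following hold for all $m$ and $Q,Q'\in\mathcal D$, with $Z=Z_m(Q,Q')$.*

*(a) If $S$ is supported on the support of a permutation matrix, then $|\langle S,Z\rangle|=\tilde O(n\|S\|)$.*

*(b) If $S\in\mathcal D$ is nonnegative and $0\le t\le2\sqrt L$, then*
$$\langle S,Z\rangle\le sn\big(t+\|S\|\sqrt{\psi(t)}\big)+\tilde O(n+n\|S\|),$$
*where $s^2=(1-\frac1k)(\|Q\|^2+\|Q'\|^2)+\frac{2n}k$.*

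*Proof.* Condition on matrices $U_m$ satisfying the bounds of Lemma B.1 that involve only them.

(a) By convexity, take $Q,Q'$ to be signed permutations. The $n$ entries of $Z$ along a fixed permutation are independent centered Gaussians of variance at most $18n$. By concentration and a union bound, they always form a vector of norm $\tilde O(n)$.

(b) First let each of $Q,Q'$ be an average of $k$ signed permutations. Write $Z_{ij}=\sigma_j\gamma_{ij}$ with standard Gaussians $\gamma_{ij}$, which need not be independent. Put $\bar\sigma^2=\frac1n\sum_j\sigma_j^2$. By Lemma B.1(b),
$$\bar\sigma=\big(\|U_mQ^T\|^2+\|Q'U_{m+1}\|^2\big)^{1/2}/\sqrt n\le(\|Q\|^2+\|Q'\|^2)^{1/2}+\tilde O(1).$$
For nonnegative $S\in\mathcal D$ with $\|S\|\le r$,
$$\langle S,Z\rangle\le t\sum_j\sigma_j+r\Big(\sum_{i,j}\sigma_j^2(\gamma_{ij}-t)_+^2\Big)^{1/2}.$$
Thus the supremum over these $S$ has mean at most $\bar\sigma n(t+r\sqrt{\psi(t)})$ for every $t\ge0$.

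This supremum does not depend on $t$, and it is $O(r\sqrt n)$-Lipschitz in $\xi$. A union bound over $Q,Q'$ and over $r\in\frac1n\mathbb N$ up to $\sqrt n+1$ proves (b) for these averages, with $(\|Q\|^2+\|Q'\|^2)^{1/2}$ in place of $s$.

A general $Q\in\mathcal D$ is the mean of an average $\hat Q$ of $k$ independent signed permutations, and
$$\mathbb E\|\hat Q\|^2=(1-\tfrac1k)\|Q\|^2+\tfrac nk.$$
Do the same for $Q'$, and apply Jensen's inequality. ∎

### B.2 A simpler objective and a competitor

Define
$$\Gamma(P)=\|v\|^2-\ell(P),\qquad\Lambda(P)=\sum_{m=1}^M\langle\xi_m,P_mU_mP_{m-1}^T\rangle,\qquad q_m=\|P_m\otimes P_{m-1}-\rho I\|^2 .$$
The biases contribute $O(n)$ to $\Gamma$, and $1-\sqrt{1-\rho^2}\le\rho$. Expanding the square and applying Lemma B.1 gives, uniformly over doubly stochastic $P$,

$$\Gamma(P)=M\rho^2n^2+\Theta(P)\pm\tilde O\Big(\rho n^{3/2}+n\sum_m\min(\|P_m\|,\|P_{m-1}\|)\Big),\tag{2}$$

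where $\Theta=2\Lambda-\sum_mq_m$. Each weight matrix touches exactly one odd layer, so
$$\Theta=\sum_{m\text{ odd}}\Theta_m,\qquad\Theta_m=2\langle P_m,Z_m(P_{m-1},P_{m+1})\rangle-q_m-q_{m+1}.$$

**Lemma B.3.** *W.h.p., for each odd $m$ there is a doubly stochastic $R_m$ with $\|R_m\|=\tilde O(n^{1/4})$ and*
$$2\langle R_m,Z_m(I,I)\rangle-2n\|R_m\|^2\ge F-\tilde O(n^{5/4}).$$
*Consequently, every minimizer satisfies*
$$\Gamma(P)\ge M\rho^2n^2+\tfrac M2F-\mathcal E.\tag{3}$$

*Proof.* We have $Z=Z_m(I,I)=XY^T$ for independent standard Gaussian $n\times2n$ matrices $X,Y$. Let $S=(Z/\sigma-\theta)_+$, entrywise.

Given a typical $X$, the entries in each row of $Z/\sigma$ are independent centered Gaussians with variance $1\pm\tilde O(n^{-1/2})$. On $[-L,L]$ their density is within a factor $1\pm\tilde O(n^{-1/2})$ of $\varphi$, and the tails outside are superpolynomially small. By Bernstein's inequality, w.h.p. every row of $S$ has sum $\sigma\pm\tilde O(n^{1/4})$ and sum of squares $n\psi(\theta)\pm\tilde O(n^{1/4})$. Conditioning on $Y$ gives the same for columns. Hence $\|S/\sigma\|=\tilde O(n^{1/4})$ and
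$$2\langle S/\sigma,Z\rangle-2n\|S/\sigma\|^2=\|S\|^2+2\theta\sum_{i,j}S_{ij}=F\pm\tilde O(n^{5/4}).$$

Choose $0<\zeta=\tilde O(n^{-1/4})$ so that all row and column sums of $S/\sigma$ lie in $[1-\zeta,1+\zeta]$. The row deficits $\alpha_i$ and column deficits $\alpha'_j$ of $S/((1+2\zeta)\sigma)$ then lie in $[\zeta/2,3\zeta]$. The matrix
$$R_m=\frac{S}{(1+2\zeta)\sigma}+\frac{\alpha\alpha'^T}{\sum_i\alpha_i}$$
is doubly stochastic. It differs from $S/\sigma$ by $O(\zeta n)$ in entrywise $\ell_1$ norm and by $\tilde O(1)$ in Frobenius norm. All entries of $Z$ are $\tilde O(\sqrt n)$, so the objective changes by $\tilde O(n^{5/4})$.

For (3), take the identity in even layers and $\rho I+(1-\rho)R_m$ in odd layers. Then $q_m+q_{m+1}\le2n\|R_m\|^2$, and Lemma B.1(a) gives $\Theta_m\ge F-\mathcal E$. Apply (2). ∎

Since $|\Lambda|=\tilde O(n^{3/2})$, (2) and (3) imply that for every $\rho\in[0,1]$, every minimizer satisfies

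$$q_m=\tilde O(n^{3/2})\quad\text{for all }m.\tag{4}$$

### B.3 Proof of Theorem 3.2

Let $P$ be a minimizer. By (4),
$$\|P_m\|\|P_{m-1}\|\le\rho n+\tilde O(n^{3/4})\le2n^{4/5}.\tag{5}$$
The error in (2) is therefore $\tilde O(n^{7/5})$. Together with (3), this gives
$$\Lambda(P)\ge(M/\sqrt2-o(1))\,n^{3/2}\sqrt L.\tag{6}$$

**Step 1: the layers alternate.** Fix a small $\eta\in(0,1/10)$, to be chosen in terms of $M$, and use Lemma B.2 with $k=\lceil1/\eta\rceil$. Call layer $m$ *heavy* if $\|P_m\|^2\ge n^{1-\eta}$, and *light* otherwise. Layers $0$ and $M$ are heavy. By (5), no two adjacent layers are heavy.

Consider a light layer $m$ with a heavy neighbor. Let $Q,Q'$ be its two neighbors, with a light neighbor replaced by $0$, and put $H_m=(\|Q\|^2+\|Q'\|^2)/n$.

By (4), the off-diagonal part of $P_m$ has norm $\tilde O(n^{1/4+\eta/2})$. Apply Lemma B.2(b) to this part with $t=\sqrt{(1+3\eta)L}$, for which $\sqrt{\psi(t)}\le n^{-1/4-3\eta/4}$. Apply Lemma B.2(a) to the diagonal part. The error terms are $\tilde O(n^{3/2-\eta/2})$, so
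$$\langle P_m,Z_m(Q,Q')\rangle\le\big(\sqrt{H_m}+O(\sqrt\eta)\big)n^{3/2}\sqrt L .$$

A matrix between two light layers $m-1,m$ contributes $\langle P_m,Z_m(P_{m-1},0)\rangle$ to $\Lambda$. By Lemma B.2(b) with $t=2\sqrt L$, this is at most $O(\sqrt\eta)\,n^{3/2}\sqrt L$. Summing all contributions and using (6),
$$\sum_{m\text{ light}}\sqrt{H_m}\ge M/\sqrt2-O(M\sqrt\eta),\tag{7}$$
where $H_m=0$ if layer $m$ has no heavy neighbor.

Let $N_2$ and $N_1$ count the light layers with two heavy neighbors and with exactly one. Let $N_0$ count the matrices between two light layers. Then $2N_2+N_1+N_0=M$ and $N_1\le2N_0$. The left side of (7) is thus at most
$$\sqrt2N_2+N_1\le M/\sqrt2-(3/\sqrt2-2)N_0 .$$
Since $3/\sqrt2>2$, a small enough $\eta$ forces $N_0=0$. The light layers are then exactly the odd ones.

Each of the $M/2$ terms in (7) is at most $\sqrt2$. For small $\eta$, we may therefore write $H_m=2(1-x_m)$ with $0\le x_m\le1/4$. In particular, even layers have $\|P_m\|^2\ge n/2$. Now (5) proves part 2, and the error in (2) becomes $\mathcal E$.

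**Step 2: a precise bound for each odd layer.** For odd $m$, write $P_m=A_m+B_m+C_m$. Here $A_m$ is the diagonal, $B_m$ consists of the off-diagonal entries selected by $\Pi_m$, and $C_m$ is the rest. The supports are disjoint, so
$$q_m+q_{m+1}=a_m+nH_m(\|B_m\|^2+\|C_m\|^2),\qquad a_m=\sum_\pm\|A_m\otimes P_{m\pm1}-\rho I\|^2 .$$

By Lemma B.2(a) and part 2, the linear terms of $A_m$ and $B_m$ are at most $\mathcal E$. Apply Lemma B.2(b) to $C_m$ with $k=2$ and $t=\theta$, so that $s^2=2n(1-x_m/2)$. Maximizing the resulting quadratic in $\|C_m\|$ gives
$$\Theta_m\le2sn\theta+\frac{s^2}{nH_m}n^2\psi(\theta)-a_m-n\|B_m\|^2+\mathcal E .$$
We have $s\le\sigma(1-x_m/4)$, $s^2/(nH_m)\le1+x_m$ and $n^2\psi(\theta)\le2\sigma n/\theta$. Since $\theta\to\infty$,
$$\Theta_m\le F-x_mn^{3/2}-a_m-n\|B_m\|^2+\mathcal E .$$
Summing over odd $m$ and comparing with (2) and (3) proves part 3. It also shows that for each odd $m$,

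$$x_mn^{3/2}+a_m+n\|B_m\|^2\le\mathcal E,\qquad\Theta_m\ge F-\mathcal E.\tag{8}$$

Finally, let $m$ be even. Writing $P_m$ as an average of permutations shows that $\langle P_m,\Pi_m\rangle\ge\|P_m\|^2$. Hence
$$\|P_m-\Pi_m\|^2\le n-\|P_m\|^2\le2nx_{m-1},$$
and (8) proves part 1. ∎

### B.4 Proof of Proposition 3.3

Let $r=\tilde O(n^{1/4})$ be the norm bound in Lemma B.3. For a choice $\Pi$ of even-layer permutations, let $\Phi(\Pi)$ be the maximum of $\Theta$ over doubly stochastic odd layers of norm at most $r$.

When $\rho=0$, the penalties $q_m$ do not depend on $\Pi$, and $\Pi$ enters the scores only by permuting entries of $\xi$. Given $U$, all the $\Phi(\Pi)$ therefore have the same law. Each is $O(r\sqrt n)$-Lipschitz in $\xi$. By a union bound, w.h.p. they all lie within $\tilde O(n^{5/4})$ of their common conditional mean.

Lemma B.3 gives $\Phi(I)\ge\frac M2F-\tilde O(n^{5/4})$, so the same bound holds for every $\Pi$. Conclude using (2) and Theorem 3.2(3). ∎

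## C. Proofs for Section 4

### C.1 Proof of Theorem 4.1, part 1

Define $A_m,B_m,a_m$ as in Appendix B.3. For every odd $m$,
$$a_m+\|P_{m-1}\|^2\|B_m\|^2=o(\rho^2n^2).$$
This follows from (8) when $\rho\le n^{-1/5}$, and from (4) when $\rho>n^{-1/5}$.

We proceed by induction on odd $m$. Suppose that $\|P_{m-1}-I\|=o(\sqrt n)$, which holds for $m=1$. Then $\|P_{m-1}\|\ge\sqrt n/2$, and
$$\|A_m-\rho I\|\,\|P_{m-1}\|\le\sqrt{a_m}+\rho\sqrt n\,\|P_{m-1}-I\|=o(\rho n).$$
So $\|A_m-\rho I\|$ and $\|B_m\|$ are both $o(\rho\sqrt n)$. In turn,
$$\rho\sqrt n\,\|P_{m+1}-I\|\le\sqrt{a_m}+\sqrt n\,\|A_m-\rho I\|=o(\rho n),$$
which continues the induction.

For even $m$, the rounding is a nearest permutation to $P_m$. Thus $\|\Pi_m-I\|\le2\|P_m-I\|=o(\sqrt n)$, and $o(n)$ neurons are misaligned.

For odd $m$, suppose that $N$ neurons are misaligned. Since $\langle P_m,\Pi_m\rangle\ge\operatorname{tr}P_m$, the $N$ entries of $B_m$ sum to at least the corresponding diagonal entries. By Cauchy–Schwarz,
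$$\rho N\le\sqrt N\big(\|B_m\|+\|A_m-\rho I\|\big).$$
Hence $N=o(n)$. ∎

### C.2 Proof of Theorem 4.1, part 2

We may assume that $\delta\le1/8$. Set $\kappa=(\delta/8)^2$ and $K=\lfloor\kappa n/2\rfloor$. Group the last $2K$ neurons of layer 2 into $K$ pairs. Let $D$ be the diagonal projection onto the other neurons. We choose $\varepsilon\le\kappa/4$ in Step 4.

Suppose that some minimizer $P$ has a rounding with fewer than $\varepsilon n$ misaligned neurons in layer 2. We derive a contradiction on an event of probability $1-o(1)$.

**Step 1: $P$ nearly solves the problem without signal.** Define
$$\Gamma_0(P;\xi)=2\Lambda(P)-\sum_m\|P_mU_mP_{m-1}^T\|^2,\qquad V(\xi)=\max_P\Gamma_0(P;\xi).$$
By Lemma B.1(a), uniformly over doubly stochastic sequences,
$$\Gamma=\Gamma_0+2\rho\sum_m\operatorname{tr}P_m\operatorname{tr}P_{m-1}\pm\tilde O(n^{9/8}).$$
The middle term is always nonnegative.

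For our minimizer and odd $m$, (8) gives $\|A_m\|\sqrt{n/2}\le\rho n+\sqrt{a_m}=\tilde O(n^{5/8})$. Hence $\operatorname{tr}P_m\le\sqrt n\|A_m\|=\tilde O(n^{5/8})$, and the middle term is $\tilde O(\rho n^{13/8})$. Comparing $P$ with a maximizer of $\Gamma_0$,
$$\Gamma_0(P;\xi)\ge V(\xi)-\tilde O(n^{5/4-\delta}).\tag{9}$$

**Step 2: $P_1$ can be predicted without the paired neurons.** Theorem 3.2(1) and our assumption give $\operatorname{tr}P_2\ge n-2\varepsilon n$. Therefore
$$\|P_2-D\|\le\sqrt{4\varepsilon n}+\sqrt{\kappa n}\le2\sqrt{\kappa n}.$$
Let $Z=Z_1(I,P_2)$ and $Z^-=Z_1(I,D)$. Their difference is $2Z_1(0,Q')$, where $Q'=(P_2-D)/2\in\mathcal D$.

Apply Lemma B.2(b) with $k=\lceil1/\kappa\rceil$ and $t=2\sqrt L$. Here $s^2\le3\kappa n$, so
$$\langle P_1,Z-Z^-\rangle\le5\sqrt\kappa\,\sigma n\sqrt L .$$
By (8), $\langle P_1,Z\rangle\ge\Theta_1/2\ge(1-o(1))\sigma n\sqrt L$.

Put $\theta'=(1-6\sqrt\kappa)\sqrt L$ and $T_0=(Z^-/\sigma-\theta')_+$. The entries of $P_1$ are nonnegative and sum to $n$, so
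$$\langle P_1,T_0\rangle\ge(\sqrt\kappa-o(1))\,n\sqrt L\ge n .$$

Given a typical $U$, every entry of $Z^-/\sigma$ is a centered Gaussian of variance at most one, because its variance is a sum of $2n-2K$ squared Gaussians divided by $2n$. Thus $\mathbb E[\|T_0\|^2\mid U]\le n^2\psi(\theta')\le n^{3/2+6\sqrt\kappa}$. By Markov's inequality, w.h.p. $\|T_0\|^2\le n^{3/2+8\sqrt\kappa}$.

Let $T=T_0/\|T_0\|$, or a fixed matrix of norm one if $T_0=0$. Then
$$\langle P_1,T\rangle\ge n^{1/4-\delta/2}.\tag{10}$$
The matrix $T$ depends only on $\xi_1$, $U_1$, $D\xi_2$ and $DU_2$.

**Step 3: a perturbation that preserves the law of $V$.** For each pair $p=\{i,i'\}$, define
$$f_p=(e_i-e_{i'})/\sqrt2,\qquad w_p=TU_2^Tf_p,\qquad\beta_p=f_p^T\xi_2w_p/\|w_p\| .$$
Given $T$, the pairs $(w_p,\beta_p)$ are independent and identically distributed. Here $w_p\sim N(0,TT^T)$, and $\beta_p$ is an independent standard Gaussian.

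Call $p$ *active* if $\frac12\le\|w_p\|^2\le25$. We have $\mathbb E\|w_p\|^2=1$ and $\mathbb E\|w_p\|^4\le3$. By the Paley–Zygmund and Markov inequalities, $p$ is active with probability at least $\frac1{12}-\frac1{25}$. Set
$$c_p=\mathbf 1\{p\text{ active}\}\,\frac{|\beta_p|-\beta_p}{\|w_p\|},\qquad J=\sum_pc_pf_pf_p^T .$$
Obtain $\xi^+$ from $\xi$ by adding $JU_2T^T=\sum_pc_pf_pw_p^T$ to $\xi_2$. This replaces $\beta_p$ by $|\beta_p|$ for active pairs and changes no orthogonal coordinate.

Condition on $U,\xi_1,D\xi_2$. The vectors $y_p=(\xi_2^Tf_p,\ \xi_3f_p)$ are independent standard Gaussians, independent of the remaining coordinates of $\xi$. Each $\beta_p$ is one coordinate of $y_p$ in an orthonormal basis.

Exchanging neurons $i,i'$ of layer 2 in $\xi$ negates $y_p$ and fixes everything else. Perform this exchange exactly when $p$ is active and $\beta_p<0$. For active $p$, the coordinate $\beta_p$ becomes $|\beta_p|$. The other coordinates of $y_p$ are multiplied by a sign independent of them, which preserves their law. The relabeled $\xi$ thus has the same conditional law as $\xi^+$.

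Relabeling neurons does not change $V$, since the doubly stochastic matrices are invariant under permutations. So, given $U$, the variables $V(\xi^+)$ and $V(\xi)$ have the same law. Moreover, $V$ is $O(n)$-Lipschitz in $\xi$. By concentration, w.h.p.
$$|V(\xi^+)-V(\xi)|\le nL.\tag{11}$$

**Step 4: the perturbation improves $P$ too much.** Let $U'=(I-D)U_2$. We claim that w.h.p., for all $A,S\in\mathcal D$,
$$\langle U'T^T,AU_2S^T\rangle=\operatorname{tr}\big((I-D)A\big)\,\langle T,S\rangle\pm\tilde O(n).\tag{12}$$

By bilinearity, take $A,S$ to be signed permutations. Condition on $T$ and $DU_2$, which are independent of $U'$, and split $U_2=U'+DU_2$.

- The part containing $U'$ twice is a quadratic form with the stated mean. Its matrix has Frobenius norm at most $\sqrt n$ and operator norm at most one.
- The other part is a centered Gaussian with standard deviation at most $\|DU_2\|_{op}=O(\sqrt n)$.

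Hanson–Wright and a union bound prove (12).

W.h.p. $\max_pc_p\le L$, so $JP_2/L\in\mathcal D$. Applying (12) to this matrix and to $S=P_1$ gives
$$\Gamma_0(P;\xi^+)-\Gamma_0(P;\xi)=2\langle JU_2T^T,P_2U_2P_1^T\rangle=2\operatorname{tr}(JP_2)\,\langle T,P_1\rangle\pm\tilde O(n).\tag{13}$$

It remains to bound the trace. For $p=\{i,i'\}$, put $d_p=2-(P_2)_{ii}-(P_2)_{i'i'}$. The rows of $P_2$ sum to one, so $f_p^TP_2f_p\ge1-d_p$. Also $\sum_pd_p^2\le2\sum_pd_p\le4\varepsilon n$.

Given $T$, the $c_p$ are independent and identically distributed. Their mean is bounded below by an absolute positive constant, their second moment is at most $4$, and their fourth moment is bounded. By Chebyshev's inequality, w.h.p. $\sum_pc_p\ge c_0K$ and $\sum_pc_p^2\le5K$, for an absolute constant $c_0>0$. Therefore
$$\operatorname{tr}(JP_2)\ge\sum_pc_p(1-d_p)\ge c_0K-\sqrt{20K\varepsilon n}\ge c_0K/2,$$
provided that $\varepsilon$ is a small enough multiple of $\kappa$.

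Combining (9), (10) and (13),
$$V(\xi^+)-V(\xi)\ge c_0K\,n^{1/4-\delta/2}-\tilde O(n^{5/4-\delta})=\Omega(n^{5/4-\delta/2}).$$
This contradicts (11). ∎

### C.3 Proof of Proposition 4.2

W.h.p., for every $m$, the diagonal entries of $W_mU_m^T$ are $\rho n\pm\tilde O(\sqrt n)$ and the other entries are $\tilde O(\sqrt n)$. Since $\rho n\ge n^{1/2+\delta}$, if $\Pi_{m-1}=I$ then the identity is the unique greedy choice of $\Pi_m$. Induction proves the first claim.

By Lemma B.1(a), uniformly over doubly stochastic $P$,
$$\langle v,P_\#v'\rangle=\rho\sum_m\operatorname{tr}P_m\operatorname{tr}P_{m-1}\pm\tilde O(n^{3/2}).$$
Both $\mathcal G(v,v')$ and the minimizers of $\bar\ell$ satisfy $\bar\ell(P)\le\bar\ell(I)+n$. Every trace lies in $[0,n]$, so comparison with the identity gives $n-\operatorname{tr}P_m=\tilde O(\sqrt n/\rho)=o(n)$. Finally,
$$\|\Pi_m-I\|^2\le4\|P_m-I\|^2\le8(n-\operatorname{tr}P_m)=o(n).\qquad∎$$
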